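# HOW MUCH VALUE NOISE CAN ZEROTH-ORDER ACCELERATION TOLERATE? NEAR-TIGHT BOUNDS FOR SMOOTH CONVEX FUNCTIONS IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider minimizing an $L$-smooth convex function on $\mathbb R^d$, with a minimizer of norm at most $R$, to accuracy $\varepsilon$ from function values with independent Gaussian noise of variance $\sigma^2$. Put $K=LR^2/\varepsilon$ and $\nu=\sigma\sqrt d/\varepsilon$. Suppose $K$ lies between an absolute constant and $\sqrt d$, and $\nu\ge K^{-1/2}$. We prove that the minimax number of queries, over all adaptive randomized algorithms, is
$$dK(\nu+\nu^2)=\frac{d^{3/2}\sigma LR^2}{\varepsilon^2}+\frac{d^2\sigma^2LR^2}{\varepsilon^3},$$
up to a constant factor when $\nu\ge1$ and a power of $\log d$ when $\nu<1$. In this range, acceleration therefore has a noise threshold at $\sigma=\varepsilon/\sqrt d$. Above it, two-point descent with a constant stepsize is optimal. Below it, the best speedup over the unaccelerated count $dK$ is $1/\nu$, up to logarithms. The main technical step is a random smooth perturbation of the objective that masks the descent direction almost as well as fresh noise does.

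## 1 INTRODUCTION

Zeroth-order (ZO) methods minimize a function using only its values. For smooth convex objectives with exact values, descent along two-point gradient estimates needs $O(dK)$ queries, where $K=LR^2/\varepsilon$. Momentum lowers this to $O(d\sqrt K)$ (Nesterov & Spokoiny, 2017). Values obtained from simulations or measurements are noisy, and we ask how much of this gain survives.

**The bias–variance tradeoff.** A two-point estimator with radius $\mu$ is unbiased for a smoothed objective whose values are off by $O(L\mu^2)$. Its variance has two parts that persist at the minimizer. Value noise contributes $d^2\sigma^2/\mu^2$, which favors a large radius. The non-quadratic part of the objective contributes up to $dL^2\mu^2$, which favors a small one.

**Acceleration by stepsizes and batching.** The paper *Silver Stepsize for Faster Zeroth-Order Optimization* (cited below as ZO-Silver) combines these estimators with the Silver schedule of Altschuler & Parrilo (2023). With exact gradients, that schedule needs $O(K^{0.7865})$ steps. ZO-Silver allows zero-mean value noise and enlarges the batch on long steps to contain both variance terms. This raises a question about its oracle model: *at a given noise level, how much can any choice of stepsizes, batches and estimators gain over a constant stepsize?*

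Existing lower bounds do not answer this. The bound $\Omega(d^2\sigma^2/\varepsilon^2)$ of Shamir (2013) does not grow with $K$. It is also unclear whether the second variance term is a real obstacle. That term comes from a fixed function, so a clever design of queries might cancel it.

**This work.** We show that, in high dimension, the bias and both variance terms are unavoidable. Write $\nu=\sigma\sqrt d/\varepsilon$, and let $K$ exceed an absolute constant.

| Noise level | Range of $K$ | Minimax queries | Attained by |
|---|---|---|---|
| $\nu\ge1$ | $K\le\sqrt d$ | $\Theta(dK\nu^2)$ | constant stepsize |
| $K^{-1/2}\le\nu\le1$ | $K\le d$ | $\tilde\Theta(dK\nu)$ | Algorithm 1 |
| $\nu\le K^{-1/2}$ | any | $O(d\sqrt K)$, upper bound only | Algorithm 1 |

Our contributions are as follows.

- **A lower bound where acceleration matters.** For $K\le d$ and $1/K\le\nu\le1$, every algorithm needs $\tilde\Omega(dK\nu)$ queries. The bound is linear in $\sigma$, whereas the usual statistical bounds are quadratic.
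- **Optimality of the cubic rate.** For $K\le\sqrt d$ and $\nu\ge1$, the classical count $d^2\sigma^2LR^2/\varepsilon^3$ is optimal up to a constant.
- **The dependence on the condition number.** Both lower bounds hold for strongly convex functions with condition number $\kappa\le K$, with $\kappa$ replacing $K$ in the bounds and their hypotheses.

**Organization.** Section 2 discusses earlier work, and Section 3 collects notation and standard tools. Section 4 gives the ingredients, the main results and the algorithm. Complete proofs are in Appendices A–D.

## 2 RELATED WORK

**Noisy zeroth-order optimization.** Ball smoothing was used by Flaxman et al. (2005). For smooth convex functions it gives the $\varepsilon^{-3}$ rate (Saha & Tewari, 2011; Bach & Perchet, 2016). Hu et al. (2016) proved that this rate is optimal for algorithms that use gradient estimates only through their bias and variance guarantees. Their result does not cover general algorithms.

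In fixed dimension, general algorithms do better: $\tilde O(\mathrm{poly}(d)/\varepsilon^2)$ queries suffice (Agarwal et al., 2011), and a recent preprint obtains $\tilde O(d^{11/4}/\varepsilon^2)$ (arXiv:2612.49284). Some restriction on $K$ relative to $d$ is therefore necessary in our results.

**Lower bounds.** Polyak & Tsybakov (1990), Jamieson et al. (2012), Shamir (2013) and Akhavan et al. (2020) prove lower bounds for smooth strongly convex functions.

The closest work is Rajaraman (2026). It obtains $\tilde\Omega(d^{5/2}/\varepsilon^2)$ for Lipschitz convex functions by confining the informative region to a tube around a random subspace. Our large-noise construction is a smooth, strongly convex version of that idea. At small noise a tube gives only $dK\nu^2$, and the bound $dK\nu$ needs a different mechanism. We know of no earlier lower bound of this form.

**Stepsize hedging.** The Silver exponent is optimal among predetermined schedules for exact gradient descent (Ye & Liu, 2026; Jeong & Hong, 2026). Bai et al. (2025) study long steps with stochastic gradients. Our lower bounds place no restriction on the update rule, and our proofs do not use the analysis in ZO-Silver.

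**Techniques.** The variance bound follows the concentration argument of Shamir (2017). The accelerated method is standard (Lan, 2012; Vaswani et al., 2019). Counting robustly independent vectors near a hidden subspace is an idea from memory lower bounds (Marsden et al., 2022). Bounding mutual information through a log-Sobolev inequality follows Aras et al. (2019). Our random field builds on Lipschitz extension by random partitions (Lee & Naor, 2005) and on random binning kernels (Rahimi & Recht, 2007).

## 3 PRELIMINARIES

### 3.1 PROBLEM SETUP AND NOTATION

Let $\mathcal F(L,R)$ be the class of convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient and a minimizer $x^\star$ of norm at most $R$. Write $f^\star=f(x^\star)$, and let $\mathbb B_r$ be the ball of radius $r$ about the origin. The letters $c,C$ denote positive absolute constants, and a tilde hides powers of $\log d$.

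The smoothed function $f_\mu(x)=\mathbb E f(x+\mu w)$, with $w$ uniform in $\mathbb B_1$, is convex and $L$-smooth. It satisfies
$$f\le f_\mu\le f+L\mu^2/2,\qquad \|\nabla f_\mu-\nabla f\|\le L\mu .$$
Let $v$ be uniform on the unit sphere, and let $y_\pm$ be noisy values at $x\pm\mu v$. Then
$$\widehat g=\frac d{2\mu}(y_+-y_-)\,v\tag{1}$$
has mean $\nabla f_\mu(x)$ (Flaxman et al., 2005).

In the lower bounds, $W$ is a uniformly random subspace of dimension $\lfloor d/2\rfloor$. We write $Q$ for the orthogonal projector onto $W$, and $P=I-Q$. For a subspace $E\subseteq W$, we write $\Pi_E$ for the projector onto $W\cap E^\perp$. Thus $\|\Pi_Ey\|=\operatorname{dist}(Qy,E)$.

### 3.2 PRIMER ON STANDARD TOOLS

Besides Dudley's entropy bound and Anderson's inequality, we use the following facts.

1. **Poincaré inequality.** A smooth mean-zero function $D$ on the unit sphere satisfies $\mathbb ED^2\le\mathbb E\|\nabla D\|^2/(d-1)$.
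2. **Log-Sobolev inequality.** Give $SO(d)$, $d\ge3$, the Hilbert–Schmidt metric. A smooth positive density $p$ with respect to Haar measure satisfies $\mathbb E_p\log p\le (C/d)\,\mathbb E_p\|\nabla\log p\|^2$ (Meckes, 2019, Chapter 5).
3. **Change of measure.** Suppose an event concerning $(X,Y)$ has probability at most $p_0<1$ under the product of the marginal laws. Then its probability under the joint law is at most $(I(X;Y)+\log2)/\log(1/p_0)$. Here $I$ denotes mutual information.
4. **Gaussian posteriors.** Suppose adaptively chosen linear functionals of a Gaussian process are observed with independent Gaussian noise. The posterior is the same as if the realized functionals had been fixed in advance.
5. **Ridge identity.** The map $A\mapsto\operatorname{tr}(Y^\top A^{-1}Y)$ is convex on positive definite matrices, and
$$\operatorname{tr}\big(Y^\top(\Phi\Phi^\top+\sigma^2I)^{-1}Y\big)=\min_Z\big\{\|Z\|_F^2+\sigma^{-2}\|Y-\Phi Z\|_F^2\big\}.$$

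## 4 THE NOISE THRESHOLD: ALGORITHM AND THEORETICAL ANALYSIS

**Roadmap.** After defining the oracle, we state three ingredients: a variance bound, a limit on learning a hidden subspace, and a masking field. We then give the upper bound, the two lower bounds and their consequences.

### 4.1 ASSUMPTIONS AND ORACLE MODEL

A query at $x\in\mathbb R^d$ returns $f(x)+\xi$. The noises are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. An algorithm knows $L,R,\sigma,\varepsilon$, may be adaptive and randomized, and may query and output arbitrary points.

Let $N^\star$ be the least $N$ for which some $N$-query algorithm achieves $f(\hat x)-f^\star\le\varepsilon$ with probability at least $1/2$ on every $f\in\mathcal F(L,R)$. After rescaling points and values, $N^\star$ depends only on $d$ and
$$K=LR^2/\varepsilon,\qquad\nu=\sigma\sqrt d/\varepsilon .$$
It is nondecreasing in $K$, since increasing $R$ enlarges the class.

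Our upper bounds hold more generally for noise with conditional mean zero and conditional variance at most $\sigma^2$.

### 4.2 INGREDIENTS (SECOND MOMENT, HIDDEN SUBSPACE, MASKING FIELD)

**Lemma 4.1** (Second moment). *For $d\ge2$, the estimator (1) satisfies*
$$\mathbb E\|\widehat g\|^2\le2d\|\nabla f(x)\|^2+4dL^2\mu^2+\frac{d^2\sigma^2}{2\mu^2}.$$

*Proof.* Put $D(v)=f(x+\mu v)-f(x-\mu v)-2\mu\langle\nabla f(x),v\rangle$. This function is odd, and $\|\nabla D\|\le2L\mu^2$ on the sphere. Fact 1 gives $\mathbb ED^2\le8L^2\mu^4/d$. Hence
$$\mathbb E(y_+-y_-)^2\le\frac{8\mu^2\|\nabla f(x)\|^2}d+\frac{16L^2\mu^4}d+2\sigma^2 .$$
Multiply by $d^2/(4\mu^2)$. $\square$

The middle term is smaller, by a factor of order $d$, than the corresponding term in ZO-Silver.

The next lemma concerns an observer with little information about $W$. Outside a small set of directions, such an observer cannot move along $W$ without moving comparably far across it.

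**Lemma 4.2** (Hidden subspace). *Let $d$ be sufficiently large, and let $\mathcal T$ be a random variable with $I(W;\mathcal T)\le d^2/1000$. Let $y_1,\dots,y_M\in\mathbb R^d$ be functions of $\mathcal T$, and let $\beta\ge e^{-d/4}$. With probability at least $0.9$, there is a subspace $E\subseteq W$ of dimension at most $d/8$ such that fewer than $\beta M$ indices $i$ violate*
$$\|\Pi_Ey_i\|\le10\|Py_i\|.$$

*Proof.* See Appendix B. $\square$

The central ingredient is a random function with bounded Hessian that masks Lipschitz data on every set of at most $d^2$ points.

**Proposition 4.3** (Masking field). *Let $d$ be sufficiently large, $1/d\le\delta\le1$, and $\sigma=\delta^2/\sqrt d$. There is a centered Gaussian field $h$ on $\mathbb R^d$ with smooth paths and the following properties.*

*(a) Its derivatives satisfy*
$$\mathbb E\sup_{\mathbb B_4}\big(|h|^2+\|\nabla h\|^2+\|\nabla^2h\|_{\rm op}^2\big)\le1/100 .$$

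*(b) Let $N\le d^2$. Suppose $v_1,\dots,v_N,y_1,\dots,y_N\in\mathbb B_4$ satisfy $\|y_s-y_t\|\le10\|v_s-v_t\|$ for all $s,t$. Let $\Sigma$ be the covariance matrix of $(h(v_t))_t$, and let $Y$ have rows $y_t^\top$. Then*
$$\operatorname{tr}\big(Y^\top(\Sigma+\sigma^2I)^{-1}Y\big)\le C\,\frac{N\delta^2}{\sigma^2}\log^{22}d .$$

*Proof.* See Appendix C. $\square$

The left side in (b) is the total Fisher information about $u$ in the observations $\langle u,y_t\rangle+h(v_t)+\xi_t$. Without the field it could be of order $N/\sigma^2$. With the field it is no larger, up to logarithms, than if every $y_t$ had length $\delta$. The points may repeat, form clusters or lie on finite-difference stencils.

### 4.3 MAIN RESULTS

Throughout, $K_0$ is a sufficiently large absolute constant.

**Theorem 4.4** (Upper bounds). *Let $d\ge2$ and $K\ge1$. Algorithm 1 achieves expected error at most $\varepsilon/2$ with*
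$$O\big(d\sqrt K+dK(\nu+\nu^2)\big)$$
*queries. Two-point descent with one direction per step, a constant stepsize and an averaged output achieves the same error with $O(dK(1+\nu^2))$ queries.*

*Proof.* See Appendix A. $\square$

**Theorem 4.5** (Lower bound at small noise). *If $K_0\le K\le d$ and $1/K\le\nu\le1$, then*
$$N^\star\ge \frac{c\,dK\nu}{\log^{22}d}.$$

*Proof sketch.* Near the origin, and up to an additive constant, the hard function is
$$\|Px\|^2+h(Px)+\tfrac\lambda2\|x-u\|^2,$$
where $u\in W$ is random and $\lambda\asymp1/K$. Minimizing it requires estimating $u$. The budget is too small to learn $W$, so Lemma 4.2 makes $\Pi_Ex_t$ a Lipschitz function of $Px_t$ on the queried points. Proposition 4.3 then bounds the information about $u$. The full proof is in Appendix D. $\square$

**Theorem 4.6** (Lower bound at large noise). *If $\min\{K,\sqrt d\}\ge K_0$, then for every $\nu>0$,*
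$$N^\star\ge c\,d\nu^2\min\{K,\sqrt d\}.$$

*Proof sketch.* Here $u$ affects the function only within distance $O(\sqrt\lambda)$ of $W$. By Lemma 4.2, few queries lie in this tube and have $\|\Pi_Ex_t\|\gg\sqrt\lambda$. The budget may far exceed $d^2$, so we verify the hypothesis of that lemma with the log-Sobolev inequality. The full proof is in Appendix D. $\square$

**Corollary 4.7** (Minimax rate). *Let $K\ge K_0$.*

1. *If $K\le\sqrt d$ and $\nu\ge1$, then $N^\star=\Theta(dK\nu^2)$, and constant-stepsize two-point descent attains this order.*
2. *If $K\le d$ and $K^{-1/2}\le\nu\le1$, then $N^\star=\tilde\Theta(dK\nu)$.*

*Proof.* Combine Theorems 4.4–4.6, using Markov's inequality for the upper bounds. $\square$

For example, when $L=R=\sigma=1$ and $d^{-1/2}\le\varepsilon\le1/K_0$, we get $N^\star=\Theta(d^2/\varepsilon^3)$.

*Remark 4.8* (Consequence for Silver stepsizes). Let $K_0\le K\le d$, $\nu\le1$ and $1/2\le\gamma<1$. A query count of $O(dK^\gamma)$ is achievable if $\nu\le K^{\gamma-1}$, and it requires $\nu=\tilde O(K^{\gamma-1})$. Up to logarithms, the largest noise level compatible with the Silver exponent $\gamma=\log_{1+\sqrt2}2$ is therefore $\sigma=\varepsilon d^{-1/2}K^{\gamma-1}$, where $\gamma-1\approx-0.214$. For Nesterov's exponent it is $\sigma=\varepsilon/\sqrt{dK}$.

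**Corollary 4.9** (Strong convexity). *Restrict $\mathcal F(L,R)$ to $(L/\kappa)$-strongly convex functions, where $K_0\le\kappa\le K$. Theorems 4.5 and 4.6 hold with $\kappa$ in place of $K$. For $d\ge2$, it suffices to make $O(d\sqrt\kappa\log K+d\kappa(\nu+\nu^2))$ queries.*

*Proof.* The hard functions for a parameter $K$ have condition number at most $K$ (Appendix D.1). Apply the lower bounds with the smaller radius $\sqrt{\kappa\varepsilon/L}$.

For the upper bound, restart Algorithm 1 with targets $\varepsilon_j=2^j\varepsilon$, for $j=\lceil\log_2K\rceil,\dots,0$. Stage $j$ starts with expected error at most $\varepsilon_j$. Its expected squared distance to $x^\star$ is then at most $2\kappa\varepsilon_j/L$, and the proof of Theorem 4.4 uses only this expectation. So the stage has parameters $(2\kappa,2^{-j}\nu)$ and ends with expected error at most $\varepsilon_j/2$. Sum the costs. $\square$

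### 4.4 ALGORITHM

---

**Algorithm 1** Accelerated two-point descent with a noise-matched radius

1. Set $\bar\nu=\max\{\nu,\nu^2\}$, $\ \mu^2=\dfrac{\varepsilon\min\{1,\nu\}}{4L}$, $\ T=\lceil8\sqrt K\rceil$ and $B=\lceil4d\max\{1,T\bar\nu\}\rceil$.
2. Set $x_0=z_0=0$, $\ A_t=t^2/(16L)$ and $a_t=A_{t+1}-A_t$.
3. For $t=0,\dots,T-1$:
   - Put $w_t=(A_tx_t+a_tz_t)/A_{t+1}$.
   - Let $g_t$ be the average of $B$ estimators (1) at $w_t$, with independent directions.
   - Put $x_{t+1}=w_t-g_t/(2L)$ and $z_{t+1}=z_t-a_tg_t$.
4. Return $x_T$.

---

## 5 CONCLUSION

For $K_0\le K\le\sqrt d$, the number $\nu=\sigma\sqrt d/\varepsilon$ decides how far noisy ZO optimization can be accelerated. When $\nu\ge1$, no schedule, batching rule, momentum term or estimator improves on a constant stepsize by more than a constant factor in the worst case. When $K^{-1/2}\le\nu\le1$, two-point estimates with momentum are optimal up to logarithms.

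**Limitations.** We do not prove a matching lower bound for $\nu\ll K^{-1/2}$, or for large noise with $K\gg\sqrt d$. The constants and the logarithmic power are not optimized. Noise is independent across evaluations, so the lower bounds do not cover oracles that reuse one minibatch at several points, as in MeZO fine-tuning.

**Outlook.** It remains to find where the linear growth in $K$ stops at large noise, and whether any logarithmic loss is needed in Theorem 4.5.

## A UPPER BOUNDS

*Proof of Theorem 4.4.* Put $F=f_\mu$ and $V=8dL^2\mu^2+d^2\sigma^2/(2\mu^2)$. The choice of $\mu$ gives $V\le4dL\varepsilon\bar\nu$.

**Algorithm 1.** By Lemma 4.1, one estimator has second moment at most $4d\|\nabla F\|^2+V$. Write $G=\nabla F(w_t)$ and condition on the past. Since $B\ge4d$, we have $\mathbb E\|g_t\|^2\le2\|G\|^2+V/B$. Smoothness, expansion of the square, and convexity give, respectively,
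$$\mathbb EF(x_{t+1})\le F(w_t)-\frac{\|G\|^2}{4L}+\frac V{8LB},$$
$$\tfrac12\mathbb E\|z_{t+1}-x^\star\|^2\le\tfrac12\|z_t-x^\star\|^2-a_t\langle G,z_t-x^\star\rangle+a_t^2\Big(\|G\|^2+\frac V{2B}\Big),$$
$$A_{t+1}F(w_t)\le A_tF(x_t)+a_tF(x^\star)+a_t\langle G,z_t-x^\star\rangle .$$
Also $a_t^2\le A_{t+1}/(4L)$. So the potential
$$A_t\big(F(x_t)-F(x^\star)\big)+\tfrac12\|z_t-x^\star\|^2$$
increases in expectation by at most $A_{t+1}V/(4LB)$ at step $t$. Summing and dividing by $A_T$,
$$\mathbb Ef(x_T)-f^\star\le\frac{8LR^2}{T^2}+\frac{TV}{4LB}+\frac{L\mu^2}2\le\frac\varepsilon8+\frac\varepsilon4+\frac\varepsilon8 .$$
The number of queries is $2BT=O(d\sqrt K+dK\bar\nu)$.

**Constant stepsize.** Use the same $\mu$, and set $x_{t+1}=x_t-\eta\widehat g_t$ with $\eta=1/(32dL\max\{1,\nu^2\})$. By Lemma 4.1, convexity of $F$ and the bound $\|\nabla f\|^2\le2L(f-f^\star)$,
$$\mathbb E\|x_{t+1}-x^\star\|^2\le\|x_t-x^\star\|^2-\eta\big(f(x_t)-f^\star\big)+\eta L\mu^2+\eta^2V .$$
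The average of the first $T$ iterates thus has expected error at most $R^2/(\eta T)+L\mu^2+\eta V$. This is at most $\varepsilon/2$ once $T\ge256\,dK\max\{1,\nu^2\}$. $\square$

## B THE HIDDEN SUBSPACE

*Proof of Lemma 4.2.* Let $r=\lfloor d/8\rfloor$. Call a sequence $z_1,\dots,z_r$ *aligned* if
$$\|\Pi_{E_j}z_j\|>10\|Pz_j\|\quad\text{for every }j,\qquad E_j=\operatorname{span}(Qz_i:i<j).$$

**A fixed sequence is rarely aligned.** Fix the $z_i$ and condition on $Qz_1,\dots,Qz_{j-1}$. This determines the first $j-1$ inequalities and the subspace
$$S=E_j\oplus\operatorname{span}(Pz_i:i<j).$$
The conditional law of $W$ is invariant under orthogonal maps that fix $S$ pointwise. Hence $W\cap E_j^\perp$ is a uniformly random subspace of $S^\perp$. Its dimension is $n_1\le d/2$, and its codimension in $S^\perp$ is $n_2\ge3d/8$.

Let $z$ be the component of $z_j$ in $S^\perp$. Then $\|\Pi_{E_j}z_j\|=\|Qz\|$ and $\|Pz_j\|\ge\|Pz\|$. If $z=0$, the $j$th inequality fails. Otherwise $\|Qz\|^2/\|Pz\|^2$ has the law of $X_1/X_2$, where $X_1,X_2$ are independent chi-squared variables with $n_1,n_2$ degrees of freedom. Now
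$$\Pr(X_1>100X_2)\le\mathbb Ee^{(X_1-100X_2)/4}=2^{n_1/2}\,51^{-n_2/2}\le e^{-d/2}.$$
So a fixed sequence is aligned with probability at most $e^{-dr/2}$.

**Sequences chosen from $\mathcal T$.** Let $\mathcal E$ be the event that at least $(\beta M)^r$ of the $M^r$ sequences $(y_{i_1},\dots,y_{i_r})$ are aligned. If $W$ and $\mathcal T$ were independent, Markov's inequality would give
$$\Pr(\mathcal E)\le(e^{-d/2}/\beta)^r\le e^{-dr/4}.$$
By Fact 3, the actual probability is at most $4(d^2/1000+\log 2)/(dr)\le0.1$.

Suppose every subspace $E\subseteq W$ of dimension at most $d/8$ has at least $\beta M$ violating indices. Then each aligned prefix has at least $\beta M$ aligned extensions, so $\mathcal E$ occurs. Outside $\mathcal E$, the required subspace therefore exists. $\square$

## C THE MASKING FIELD

We prove Proposition 4.3. The covariance of $h$ will be an average over random smooth partitions of unity. Convexity then allows us to prove (b) for one realization of the partitions at a time.

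Put $m=\lceil20\log d\rceil$ and $\ell_j=2^j\delta$. Let $q\ge1$ be the least index with $\ell_q\ge1$. Then $q\le m$ and $\ell_q\le2$.

### C.1 Random partitions of unity

Let $\varphi$ be the convolution, on $\mathbb R/2\pi\mathbb Z$, of the indicator of $[-\pi/2,\pi/2]$ with the probability density proportional to $\cos^{2m^4}(t/2)$. It is a trigonometric polynomial of degree at most $m^4$, and
$$0\le\varphi\le1,\qquad\varphi(t)+\varphi(t+\pi)=1 .$$
On $[-\pi,\pi]$ we have $\cos(t/2)\le e^{-t^2/8}$, and the mean of $\cos^{2m^4}(t/2)$ is at least $1/(2m^4+1)$. Consequently
$$\varphi\le\tau:=(2m^4+1)e^{-m^2/4}\quad\text{outside the arc }\mathcal A=\big[-\tfrac\pi2-\tfrac1m,\ \tfrac\pi2+\tfrac1m\big].$$

For $0\le j\le q$ and $1\le i\le m$, draw $\omega_{ji}\sim\mathcal N(0,I_d)$ and uniform angles $\theta_{ji}$, all independent. For each *cell* $b\in\{0,1\}^m$, define
$$p^j_b(v)=\prod_{i=1}^m\varphi\big(\langle\omega_{ji},v\rangle/\ell_j+\theta_{ji}+\pi b_i\big).$$
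Then $\sum_bp^j_b\equiv1$. Say that $v$ *meets* $b$ at level $j$ if all $m$ arguments of $\varphi$ lie in $\mathcal A$. We record three properties.

**(P1)** The cells that $v$ does not meet at level $j$ have total weight $\sum p^j_b(v)\le2^m\tau$.

**(P2)** The expected number of cells that $v$ meets at level $j$ is $(1+\frac2{\pi m})^m\le e$. Indeed, each bit $b_i$ has two permitted values with probability $2/(\pi m)$, and one otherwise.

**(P3)** If $\|v-v'\|\ge3\ell_j$, then $v$ and $v'$ meet a common cell at level $j$ with probability at most $d^{-10}$.

To prove (P3), fix $i$. The angle of $v$ is uniform. The difference of the two angles is an independent wrapped Gaussian with variance parameter at least $9$. Its density is at most
$$\frac1{2\pi}\Big(1+2\sum_{k\ge1}e^{-9k^2/2}\Big)\le\frac{1.03}{2\pi}.$$
So a common permitted value of $b_i$ exists with probability at most $2\cdot1.03\,(\frac12+\frac1{\pi m})^2\le0.6$. Finally, $0.6^m\le d^{-10}$.

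### C.2 The field and its derivatives

Put $\alpha=m^{-11}d^{-1/2}$. Define random features and their average kernel by
$$\phi_{jbb'}(v)=\alpha\ell_j^2\,p^j_b(v)\,p^{j+1}_{b'}(v)\quad(0\le j<q),\qquad \mathsf k(v,v')=\mathbb E\sum_{j,b,b'}\phi_{jbb'}(v)\phi_{jbb'}(v').$$
Let $\hat\varphi_k$ be the Fourier coefficients of $\varphi$. Averaging first over the angles and then over the Gaussian vectors gives
$$\mathbb E\sum_bp_b^j(v)p_b^j(v')=\Big(2\sum_{|k|\le m^4}|\hat\varphi_k|^2e^{-k^2\|v-v'\|^2/(2\ell_j^2)}\Big)^m .$$
Here $2\sum_k|\hat\varphi_k|^2\le1$, because $\varphi^2\le\varphi$ and $\varphi$ has mean $1/2$.

The levels are independent, so $\mathsf k$ is a finite sum $\sum_iw_i\exp(-a_i\|v-v'\|^2/2)$ with $w_i,a_i\ge0$. The terms from index $j$ have total weight at most $\alpha^2\ell_j^4$ and satisfy $a_i\le2m^9/\ell_j^2$.

Let $h$ be the centered Gaussian field with covariance $\mathsf k$. It is a finite sum of independent fields with Gaussian kernels, so it has smooth paths.

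*Proof of (a).* Put $M_k=\sum_iw_ia_i^k$. Then $M_k\le\alpha^2\sum_{j<q}\ell_j^4(2m^9/\ell_j^2)^k$, which gives
$$M_0,M_1,M_2\le C\alpha^2m^{19},\qquad M_3\le C\alpha^2m^{27}/\delta^2\le\alpha^2d^3 .$$
For $k\le3$, every $k$th derivative of $h$ along unit vectors has variance at most $15M_k$.

Fix $k\le2$, and consider the process $X(v,z)=\nabla^kh(v)[z,\dots,z]$, indexed by $v\in\mathbb B_4$ and unit vectors $z$. Its variance is at most $C\alpha^2m^{19}$. Its canonical metric is at most $C\alpha d^2(\|v-v'\|+\|z-z'\|)$. So its covering number at radius $t$ is at most $(1+C\alpha d^2/t)^{2d}$. Dudley's bound gives
$$\mathbb E\sup|X|\le C\sqrt{\alpha^2m^{19}\,d\log d}\le C/m .$$
By the Gaussian Poincaré inequality, the variance of $\sup|X|$ is at most the largest variance of $X$. Thus $\mathbb E\sup|X|^2\le C/m^2$, which proves (a) for large $d$. $\square$

### C.3 The information bound

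*Proof of (b).* Let $\Phi$ be the random matrix with entries $\phi_{jbb'}(v_t)$, with rows indexed by $t$. Then $\Sigma=\mathbb E\Phi\Phi^\top$. By Fact 5 and Jensen's inequality,
$$\operatorname{tr}\big(Y^\top(\Sigma+\sigma^2I)^{-1}Y\big)\le\mathbb E\min_Z\big\{\|Z\|_F^2+\sigma^{-2}\|Y-\Phi Z\|_F^2\big\}.\tag{2}$$

Let $\mathcal G$ be the event that, at every level $j<q$, any two points $v_s,v_t$ meeting a common cell are within distance $3\ell_j$. By (P3), $\Pr(\mathcal G^c)\le qd^4d^{-10}\le\delta^2$. On $\mathcal G^c$ take $Z=0$. This contributes at most $16N\delta^2/\sigma^2$ to (2).

**Choice of coefficients.** Assume $\mathcal G$. For $j<q$, label cell $b$ by $y_b^j=y_t$, where $v_t$ is any point meeting it at level $j$. Use the label $0$ if there is no such point. At level $q$, set all labels to $0$. For every $j\le q$,
$$v_t\text{ meets }b\text{ at level }j\quad\Longrightarrow\quad\|y_t-y_b^j\|\le30\ell_j .\tag{3}$$
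For $j<q$ this follows from the Lipschitz hypothesis. For $j=q$ it follows from $\|y_t\|\le4$.

Put $y^j(v)=\sum_bp^j_b(v)y^j_b$. Since $y^q\equiv0$, telescoping gives
$$y^0(v)=\sum_{j<q}\sum_{b,b'}p_b^j(v)\,p_{b'}^{j+1}(v)\,\big(y_b^j-y_{b'}^{j+1}\big).\tag{4}$$
Call $(j,b,b')$ *occupied* if some $v_t$ meets both $b$ at level $j$ and $b'$ at level $j+1$. For an occupied triple, let the corresponding row of $Z$ be $(y_b^j-y_{b'}^{j+1})/(\alpha\ell_j^2)$. Set all other rows to zero.

**Size of the coefficients.** By (3), an occupied row has norm at most $90/(\alpha\ell_j)$. By (P2) and independence of the levels, each $j$ has at most $e^2N$ occupied triples in expectation. Since $d/\delta^2=\delta^2/\sigma^2$,
$$\mathbb E\big[\mathbf 1_{\mathcal G}\|Z\|_F^2\big]\le\sum_{j<q}\frac{CN}{\alpha^2\ell_j^2}\le\frac{CNdm^{22}}{\delta^2}=\frac{CN\delta^2m^{22}}{\sigma^2}.$$

**Size of the residual.** By (3) and (P1),
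$$\|y_t-y^0(v_t)\|\le30\delta+8\cdot2^m\tau .$$
Row $t$ of $\Phi Z$ is the sum (4) at $v_t$ with the unoccupied triples removed. By (P1), those triples contribute at most $16q\,2^m\tau$ in norm. For large $d$, we have $24q\,2^m\tau\le1/d\le\delta$. So each row of $Y-\Phi Z$ has norm at most $31\delta$.

Substituting these bounds into (2) proves (b). $\square$

## D LOWER BOUNDS

### D.1 Reduction to estimation

Both theorems assume $d\ge K_0$, so $d$ is large. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,3]$ and $0$ on $[4,\infty)$. Draw $a\sim\mathcal N(0,I_d/d)$ independently of $W$, and put $u=Qa$. Then $\|u\|\le1$ with probability at least $0.99$.

For $0<\lambda\le1$, each construction supplies a random smooth function $g$. Call $g$ *admissible* if the following hold, for an absolute constant $C_0$.

1. On $\mathbb B_4$, the quantities $|g|$, $\|\nabla g\|$ and $\|\nabla^2g\|_{\rm op}$ are at most $C_0$, and $\nabla^2g\succeq-\frac\lambda2I$.
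2. The function $g+\frac\lambda2\|\cdot\|^2$ has a critical point $x^\star$ with $\|x^\star\|<2$ and $Qx^\star=u$.

The objective is
$$f(x)=\tfrac\lambda2\|x\|^2+\chi(\|x\|)\,g(x)+C_1(\|x\|-2)_+^2 .$$
The last term is convex, and its Hessian is at least $\frac23C_1I$ on the shell $3\le\|x\|\le4$. Choose $C_1$ so that this dominates the Hessian of $\chi g$ on the shell.

For admissible $g$, the function $f$ is then $(\lambda/2)$-strongly convex and $L_0$-smooth, where $L_0\ge1$ is an absolute constant. Its minimizer is $x^\star$. Take
$$L=L_0,\qquad R=2,\qquad\lambda=\frac{1600L_0}K,\qquad\varepsilon=\frac\lambda{400},\qquad\sigma=\frac{\nu\varepsilon}{\sqrt d}.$$
These values realize the prescribed $K$ and $\nu$. We have $\lambda\le1$ when $K\ge K_0$, and the condition number is at most $2L_0/\lambda\le K$. Strong convexity gives
$$f(\hat x)-f^\star\le\varepsilon\quad\Longrightarrow\quad\|Q\hat x-u\|^2\le1/100 .\tag{5}$$

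A query to $f$ can be simulated by one noisy query to $g$ inside $\mathbb B_4$. If $\|x\|\le4$, multiply the noisy value of $g(x)$ by $\chi=\chi(\|x\|)$, add independent $\mathcal N(0,(1-\chi^2)\sigma^2)$ noise, and add the known terms. If $\|x\|>4$, the value of $g$ is not needed.

After fixing the random coins, it therefore suffices to consider deterministic algorithms that query $g$ at points $x_1,\dots,x_N\in\mathbb B_4$. Let $\mathcal T$ be the list of answers. We analyze these algorithms under the full prior, without conditioning on admissibility.

**Lemma D.1.** *Suppose $g$ is admissible with probability at least $0.9$. Suppose also that every such $N$-query algorithm satisfies the following.*

- *Given $(W,\mathcal T)$, the vector $u$ is Gaussian on $W$ with covariance $(dI+J)^{-1}$, for some $J\succeq0$.*
- *With probability at least $0.9$, some $E\subseteq W$ of dimension at most $d/8$ has $\operatorname{tr}(\Pi_EJ\Pi_E)\le d^2$.*

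*Then $N^\star>N$.*

*Proof.* Assume such an $E$ exists. Let $S$ be the span of the eigenvectors of $J$ with eigenvalue above $10d$. The subspace $S\cap E^\perp$ has dimension at least $\dim S-d/8$, so
$$10d(\dim S-d/8)\le d^2 .$$
Thus $\dim S\le0.225d$. At least $d/4$ eigendirections in $W$ therefore have posterior variance at least $1/(11d)$.

Given $(W,\mathcal T)$, the point $Q\hat x$ is fixed. By Anderson's inequality, the conditional probability that $\|Q\hat x-u\|^2\le1/100$ is at most $\Pr(X\le0.11d)$, where $X$ is chi-squared with $\lceil d/4\rceil$ degrees of freedom. This is at most $0.1$.

By (5), with probability at least $0.7$ the function $g$ is admissible and the algorithm fails. This holds for every value of the coins. So every randomized algorithm fails with probability greater than $1/2$ on some $f\in\mathcal F(L,R)$. $\square$

### D.2 Small noise

*Proof of Theorem 4.5.* Let $N\le c\,dK\nu/\log^{22}d$. Put
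$$\delta^2=\sigma\sqrt d=\nu\lambda/400 .$$
The hypotheses give $1/d\le\delta\le1$ and $N\le cd^2/\log^{22}d$. Take $h$ from Proposition 4.3, independent of $(W,a)$, and set
$$g(x)=\|Px\|^2+h(Px)-\lambda\langle u,x\rangle .$$

**Admissibility.** With probability at least $0.98$, we have $\|u\|\le1$, and $|h|$, $\|\nabla h\|$ and $\|\nabla^2h\|_{\rm op}$ are at most $1$ on $\mathbb B_4$. Then $g$ is convex on $\mathbb B_4$, and condition 1 holds.

On the unit sphere of $W^\perp$, the function $(1+\lambda/2)\|v\|^2+h(v)$ has positive outward derivative. It therefore has a critical point $v^\star$ in the open unit ball of $W^\perp$. Condition 2 holds with $x^\star=u+v^\star$.

**Information about $W$.** We have $\mathbb E\sup_{\mathbb B_4}g^2\le C$ and $\sigma\ge d^{-5/2}$. By the chain rule and the Gaussian maximum-entropy bound,
$$I(W;\mathcal T)\le I(W,a,h;\mathcal T)\le\frac N2\log\Big(1+\frac C{\sigma^2}\Big)\le\frac{d^2}{1000}.$$
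Apply Lemma 4.2 to the $N^2$ differences $x_s-x_t$, with $\beta=N^{-2}\ge d^{-4}$. With probability at least $0.9$, there is a subspace $E$ of dimension at most $d/8$ with
$$\|\Pi_Ex_s-\Pi_Ex_t\|\le10\|Px_s-Px_t\|\qquad\text{for all }s,t.\tag{6}$$

**Information about $u$.** Given $W$, the answers are linear observations of the Gaussian pair $(u,h)$, plus known terms and noise. By Fact 4, the posterior covariance of $u$ is $(dI+J)^{-1}$, where
$$J=\lambda^2X^\top(\Sigma+\sigma^2I)^{-1}X .$$
Here $X$ has rows $(Qx_t)^\top$, and $\Sigma_{st}=\mathsf k(Px_s,Px_t)$.

Proposition 4.3(b) is a deterministic statement about the kernel $\mathsf k$, so it applies to adaptively chosen points. Under (6), use it with $v_t=Px_t$ and $y_t=\Pi_Ex_t$. This gives
$$\operatorname{tr}(\Pi_EJ\Pi_E)\le C\lambda^2\,\frac{Nd}{\delta^2}\log^{22}d\le\frac{C'Nd}{K\nu}\log^{22}d\le d^2$$
for small enough $c$. Lemma D.1 completes the proof. $\square$

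### D.3 Large noise

*Proof of Theorem 4.6.* By monotonicity in $K$, we may assume $K\le\sqrt d$. Let $N\le c\,dK\nu^2$. Put $\rho=\sqrt\lambda$ and
$$g(x)=C_2\,\rho\sqrt{\rho^2+\|Px\|^2}-\lambda\,\chi(\|Px\|/\rho)\,\langle u,x\rangle .$$

**Admissibility.** Assume $\|u\|\le1$ and $x\in\mathbb B_4$. The Hessian of the second term vanishes when $\|Px\|>4\rho$. Otherwise, the absolute value of its quadratic form at a vector $z$ is at most
$$C\sqrt\lambda\,\|Pz\|\,\|Qz\|+C\|Pz\|^2\le\tfrac\lambda2\|Qz\|^2+C'\|Pz\|^2 .$$
The first term is convex and has Hessian at most $C_2P$. When $\|Px\|\le4\rho$, its Hessian is at least $17^{-3/2}C_2P$. So a large absolute constant $C_2$ gives $\nabla^2g\succeq-\frac\lambda2I$. The other bounds in condition 1 are immediate. Condition 2 holds with $x^\star=u$.

**Information about $W$.** Write $Q=UQ_0U^\top$, where $Q_0$ is a fixed projector and $U$ is Haar distributed on $SO(d)$. Moving $U$ at unit speed moves $Q$ and $P$ at speed at most $2$ in operator norm. Recall that $u=Qa$. For $x\in\mathbb B_4$, we obtain
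$$\|\nabla_Ug(x)\|\le C\big(\rho+\lambda\|a\|/\rho+\lambda\|a\|\big)\le C\sqrt\lambda\,(1+\|a\|).$$

Given $(a,\mathcal T)$, the density of $U$ is proportional to the Gaussian likelihood of the answers. At the true $U$, the gradient of its logarithm is
$$\sigma^{-2}\sum_t\xi_t\nabla_Ug(x_t).$$
Given $(U,a)$, the summands are martingale differences. Since $a$ is independent of $U$, Fact 2 gives
$$I(W;\mathcal T)\le I(U;\mathcal T\mid a)\le\frac C{d\sigma^2}\sum_t\mathbb E\|\nabla_Ug(x_t)\|^2\le\frac{CN\lambda}{d\sigma^2}\le\frac{C'NK}{\nu^2}\le C'c\,dK^2 .$$
Because $K^2\le d$, this is at most $d^2/1000$ for small enough $c$.

Apply Lemma 4.2 to $x_1,\dots,x_N$, with $\beta=\lambda\ge d^{-1/2}$. With probability at least $0.9$, there is a subspace $E$ of dimension at most $d/8$ such that fewer than $\lambda N$ queries violate $\|\Pi_Ex_t\|\le10\|Px_t\|$.

**Information about $u$.** By Fact 4, the posterior covariance of $u$ is $(dI+J)^{-1}$, where
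$$J=\frac{\lambda^2}{\sigma^2}\sum_t\chi(\|Px_t\|/\rho)^2\,Qx_tx_t^\top Q .$$
A non-violating query with nonzero weight has $\|\Pi_Ex_t\|\le40\rho$. A violating query has $\|\Pi_Ex_t\|\le4$. Therefore
$$\operatorname{tr}(\Pi_EJ\Pi_E)\le\frac{\lambda^2}{\sigma^2}\,(1600\lambda+16\lambda)N\le\frac{CNd}{K\nu^2}\le d^2$$
for small enough $c$. Lemma D.1 completes the proof. $\square$
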